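\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\usepackage[nocompress]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathds{1}}
\allowdisplaybreaks

\begin{document}
\title{When One Significance Index Suffices for\\ Remote Estimation of Normal and Alarm States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a sensor that reports normal and alarm states over an i.i.d.\ erasure channel. Missed and false alarms are penalized according to their durations, and each transmission has a price. For a two-state Markov source with action delay and linear penalties, Luo and Pappas proved that some switching policy, with one age threshold per error type, is optimal. We identify such a policy and show that its thresholds are governed by a single number. If the source is positively correlated or i.i.d., it is optimal to transmit in an error state exactly when an explicit significance function exceeds the optimal average cost, and this cost is given by a scalar water-filling formula. This holds for all nondecreasing penalties under which always transmitting has finite cost. Consequently, one index of the state, independent of the price, gives an optimal policy at every price. The correlation condition is sharp: for each negatively correlated source, no such index exists for an interval of linear penalty weights. When the sensor sends its current observation instead, without action delay, we prove that an index exists for every finite-alphabet source with two classes of states, Markov or not, under a growth condition that admits bounded and polynomial penalties. A counterexample shows that this fails with three classes.
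\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{monitor} that follows a plant over a wireless link can be wrong in two ways: it can miss an alarm, or it can raise a false one. The two errors have different consequences, and both become more harmful as they persist. A sensor that pays for each transmission must therefore weigh a recent missed alarm against an old false alarm, and both against the price of communication.

The Age of Incorrect Information (AoII)~\cite{maatouk2020,maatouk2023} records the duration of an error but not its type. Luo and Pappas~\cite{LP} separated the types through the Age of Missed Alarm (AoMA) and the Age of False Alarm (AoFA). Their main theorem~\cite[Theorem~1]{LP} concerns a two-state Markov source with linear penalties. It states that an optimal policy has a \emph{switching structure}, described by two age thresholds and two actions for the synced states. If the source is positively correlated or i.i.d., two thresholds suffice. The theorem does not say what the thresholds are, how they are related, or how they move with the price. They are computed in~\cite{LP} by an $\mathcal O(N^2)$ search, after the ages have been truncated at $N$.

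This leads to the following question:
\begin{quote}\itshape
Can missed and false alarms be placed on one scale of significance that is valid at every price?
\end{quote}

Later work has extended the switching structure to other models. It holds for finite-state chains with nonlinear penalties on the Age of Consecutive Error (AoCE)~\cite{LP2}, and for receivers that use a maximum a posteriori estimate~\cite{LP3}. For AoII, multi-threshold policies are studied for continuous-time chains in~\cite{CAU}, and estimate-dependent thresholds are optimized for discrete-time chains in~\cite{CUA1,CUA2}. These papers treat the thresholds as separate unknowns, to be found numerically. The optimal transmission \emph{frequency} is known to be nonincreasing in the price (see~\cite[Proposition~2]{LP3}). A common scale requires more, namely that the \emph{set} of states in which the sensor transmits shrinks. This is the nesting property behind Whittle's index~\cite{whittle}, which is known for several models driven by one age variable~\cite{tripathi,kriouile}. We shall see that it can fail when the errors are of different types.

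The closest studies to ours are~\cite{LP} and~\cite{LP2}, whose models we use. We also borrow two ideas. Water-filling solutions, and thresholds equal to the optimal average cost, are known in sampling for the Age of Information~\cite{sun2017,sun2019}. Working with the difference of two value functions is a standard device in two-mode optimal switching~\cite{HJ,LW}. The nesting that we prove for general sources also has a deterministic analogue in the solution path of the one-dimensional fused lasso~\cite{FHHT}.

We make three contributions. (1) We solve the model of~\cite{LP} explicitly for positively correlated and i.i.d.\ sources, allowing any nondecreasing penalties under which always transmitting has finite cost. Both thresholds are crossings of one level by an explicit significance function, and a price-independent index exists (Theorem~\ref{thm:main}). (2) For negatively correlated sources, we express an optimal policy in terms of the optimal cost and show that its age thresholds are still monotone in the price. However, for every such source there are linear penalties for which no index exists (Theorem~\ref{thm:negative}). (3) With the timing of~\cite{LP2}, which has no action delay, we prove that an index exists for an arbitrary finite-alphabet source with two classes, under a growth condition on the penalties (Theorem~\ref{thm:general}). This can fail for three classes, even with an i.i.d.\ source (Proposition~\ref{prop:three}).

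\textit{Organization:} Section~\ref{sec:model} describes the model, and Section~\ref{sec:problem} reduces the problem to two scalar unknowns. Section~\ref{sec:structure} contains the results for two-state sources, and Section~\ref{sec:general} those for general sources. Examples and conclusions follow in Sections~\ref{sec:numerical} and~\ref{sec:conclusion}. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
\subsection{Remote Estimation Model}
Until Section~\ref{sec:general}, the source, channel and timing are those of~\cite{LP}.

\subsubsection{Source}
The source $\{X_t\}$ is a Markov chain on $\{0,1\}$, where $1$ is the alarm state. It leaves state $0$ with probability $p$ and state $1$ with probability $q$, where $0<p,q<1$. For $i\in\{0,1\}$ we write $i'=1-i$, and we set
\begin{align*}
r_0=1-p,\quad r_1=1-q,\quad \bar r_i=1-r_i,\quad \nu_i=\frac{\bar r_{i'}}{p+q},\quad \rho=1-p-q,\quad \kappa=\frac{\rho}{p+q}.
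\end{align*}
Thus $(\nu_0,\nu_1)$ is the stationary law. The source is positively correlated, i.i.d., or negatively correlated according as $\rho>0$, $\rho=0$, or $\rho<0$.

\subsubsection{Channel}
Each transmission succeeds with probability $p_s\in(0,1]$, independently of everything else, and the sensor learns the outcome. Put $p_f=1-p_s$ and $\eta_i=1-r_ip_f$. We shall often use the identities
\begin{align}
\nu_0\bar r_0=\nu_1\bar r_1,\qquad r_i-\bar r_{i'}=\rho,\qquad \eta_i=\bar r_i+p_sr_i=p_s+p_f\bar r_i. \label{eq:identities}
\end{align}

\subsubsection{Sensor and Receiver}
At time $t$ the sensor chooses $A_t\in\{0,1\}$, possibly at random, from the history of source states, estimates and actions. There is an \emph{action delay}: if $A_t=1$, the next sample is sent, and a success gives $\hat X_{t+1}=X_{t+1}$. In all other cases $\hat X_{t+1}=\hat X_t$.

\subsection{Age Processes and System Dynamics}
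The state is $S_t=(X_t,\hat X_t,\Delta_t)$, where $\Delta_t$ is the duration of the current error, and $S_1=(0,0,0)$. The synced states $(i,i,0)$ have cost $c(i,i,0)=0$. The error states $(i,i',\delta)$, $\delta\ge1$, have cost $c(i,i',\delta)=g_i(\delta)$. Here $\delta$ is the AoMA if $i=1$ and the AoFA if $i=0$.

Under action $a$, the state $(i,i',\delta)$ moves to $(i,i',\delta+1)$ with probability $r_i(1-ap_s)$, to $(i,i,0)$ with probability $r_iap_s$, and otherwise to $(i',i',0)$. The state $(i',i',0)$ moves to $(i,i',1)$ with probability $\bar r_{i'}(1-ap_s)$, to $(i,i,0)$ with probability $\bar r_{i'}ap_s$, and otherwise stays unchanged.

The following assumption is in force in Sections~\ref{sec:problem} and~\ref{sec:structure}.
\begin{assumption}\label{ass:penalty}
Each $g_i$ is nonnegative and nondecreasing, and $\sum_{\delta\ge1}g_i(\delta)(r_ip_f)^\delta<\infty$.
\end{assumption}
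The summability condition says that always transmitting has finite average cost. By \emph{linear penalties} we mean $g_i(\delta)=\beta_i\delta$ with $\beta_1=\beta$, $\beta_0=1-\beta$ and $0<\beta<1$.

\section{Problem Formulation and Analysis}\label{sec:problem}
\subsection{Problem Formulation}
For a price $\lambda\ge0$, let $\ell(s,a)=c(s)+\lambda a$ and
\begin{align}
\Lc_T(\pi)=\sum_{t=1}^T\E^\pi[\ell(S_t,A_t)],\qquad \Lc(\pi)=\limsup_{T\to\infty}\frac{\Lc_T(\pi)}{T},\qquad \Lc^*=\inf_\pi\Lc(\pi). \label{eq:problem}
\end{align}
The infimum is over all history-dependent randomized policies. In~\cite{LP} the cost $c(S_{t+1})$ is charged at time $t$, which gives the same average.

\begin{definition}\label{def:index}
A \emph{significance index} is a function $J$ from states to $[0,\infty]$, independent of $\lambda$, such that the policy $A_t=\one\{J(S_t)>\lambda\}$ is optimal for every $\lambda\ge0$.
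\end{definition}

\begin{definition}\label{def:reversal}
The problem has a \emph{priority reversal} if there are prices $\lambda_1,\lambda_2$ with the following property. Whenever $\pi_1$ and $\pi_2$ are deterministic stationary policies that are optimal at these respective prices, each transmits in some state in which the other is silent.
\end{definition}

The upper level sets of a function are nested. A priority reversal therefore rules out a significance index. It also rules out comparing any price-independent function of the state with a price-dependent threshold.

We prove optimality by the following identity. For a function $H$ of the state, let $D(s,a)=\ell(s,a)+\E[H(S_{t+1})\mid S_t=s,A_t=a]-H(s)$. Then every policy satisfies
\begin{align}
\Lc_T(\pi)=\sum_{t=1}^T\E^\pi[D(S_t,A_t)]+\E[H(S_1)]-\E^\pi[H(S_{T+1})]. \label{eq:telescope}
\end{align}
All terms are finite, because only finitely many states can be reached in $T$ steps. We shall choose $H$ so that $\min_aD(s,a)$ depends only on the source, which the sensor cannot influence.

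\subsection{Reduction to Two Scalars}
Let $N_i$ and $G$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $\bar r_i$ and $p_s$. For $\delta\ge0$, define the \emph{significance function}
\begin{align}
\sigma_i(\delta)=\nu_i\,\E\big[g_i(\min\{N_i,\delta+G\})\big]. \label{eq:sigma}
\end{align}
The expectation is the mean peak penalty of an error in which the sensor is silent up to age $\delta$ and transmits afterwards. The function $\sigma_i$ is nondecreasing and does not depend on $\lambda$.

We also need some auxiliary functions of $\delta\ge0$ and $\theta\in\mathbb R$. With $y^+=\max\{y,0\}$ and $0^0=1$, let
\begin{align}
\gamma_i(\delta)&=\eta_i\sum_{k\ge0}(r_ip_f)^kg_i(\delta+1+k),\label{eq:gamma}\\
v_i(\delta,\theta)&=\frac1{\eta_i}\Big[\gamma_i(\delta)-\theta-p_s\sum_{k>\delta}r_i^{k-\delta}\big(\theta-\gamma_i(k)\big)^+\Big],\label{eq:v}\\
\Gamma_i(\theta)&=\nu_i\big(\theta+\bar r_iv_i(0,\theta)\big),\label{eq:Gamma}\\
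b_i(\theta)&=p_s\big(\Gamma_i(\theta)-\nu_i\theta\big)-\frac{\kappa\lambda\bar r_i}{r_i}=p_s\nu_i\bar r_iv_i(0,\theta)-\frac{\kappa\lambda\bar r_i}{r_i}.\label{eq:b}
\end{align}
The sequence $\gamma_i$ is nonnegative and nondecreasing, with limit $\gamma_i(\infty)\le\infty$. The functions $v_i$ and $b_i$ are continuous and decreasing in $\theta$. The next lemma links them to $\sigma_i$.

\begin{lemma}\label{lem:Gamma}
Fix $i$ and omit it from the notation.
\begin{itemize}
\item[(i)] $\Gamma$ is continuous, strictly increasing for $\theta\le\gamma(\infty)$, and constant for $\theta\ge\gamma(\infty)$. For $\theta\le\gamma(0)$, it equals $\sigma(0)+\nu p_sr(\theta-\gamma(0))/\eta$.
\item[(ii)] $\Gamma(\gamma(\delta))=\sigma(\delta)$ for all $\delta\ge0$.
\item[(iii)] For all real $\theta$, with equality if $\theta\le\gamma(\infty)$,
\begin{align}
\nu\theta\ge\sigma(0)+\frac{\eta}{p_sr}\Big[\Gamma(\theta)-\sigma(0)+\bar r\sum_{k\ge1}r^{-k}\big(\Gamma(\theta)-\sigma(k)\big)^+\Big].\label{eq:inverse}
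\end{align}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:Gamma}.
\end{IEEEproof}

\begin{proposition}\label{prop:reduction}
For every source and every $\lambda\ge0$, there are real numbers $\theta_0,\theta_1$ such that
\begin{align}
\Lc^*&=\Gamma_i(\theta_i)-b_i(\theta_i)^+,\qquad i=0,1,\label{eq:level}\\
\nu_0\theta_0+\nu_1\theta_1&=\Lc^*+\frac{\lambda}{p_s}\sum_i\frac{\nu_i\bar r_i}{r_i}.\label{eq:balance}
\end{align}
It is optimal to transmit in $(i,i',\delta)$ if and only if $\gamma_i(\delta)>\theta_i$, and in $(i',i',0)$ if and only if $b_i(\theta_i)>0$.
\end{proposition}
\begin{IEEEproof}
(Sketch) We build $H$ from $v_0$ and $v_1$, choose $\theta_0,\theta_1$ by the intermediate value theorem, and apply~\eqref{eq:telescope}. The full proof is in Appendix~\ref{app:reduction}.
\end{IEEEproof}

\section{Structural Results of the Optimal Policy}\label{sec:structure}
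\subsection{Optimality of a Single Significance Level}
Define the water-filling function $W_\lambda:\mathbb R\to\mathbb R\cup\{\infty\}$ by
\begin{align}
W_\lambda(L)=(1-p_f\rho)(L-\lambda)-p_f\sum_i\bar r_i\sigma_i(0)+\sum_i\sum_{k\ge0}\frac{\eta_i\bar r_i}{r_i^{k+1}}\Big(L+\kappa\lambda\one\{k=0\}-\sigma_i(k)\Big)^+.\label{eq:W}
\end{align}
It is strictly increasing where it is finite. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:penalty} hold and let $p+q\le1$.
\begin{itemize}
\item[(i)] For every $\lambda\ge0$, an optimal policy is
\begin{align}
\pi^*(i,i',\delta)=\one\{\sigma_i(\delta)>\Lc^*\},\qquad \pi^*(i',i',0)=\one\{\sigma_i(0)-\kappa\lambda>\Lc^*\}.\label{eq:policy}
\end{align}
\item[(ii)] The optimal cost is $\Lc^*=\max\{L:W_\lambda(L)\le0\}$. If both penalties are unbounded, it is the unique root of $W_\lambda$.
\item[(iii)] There is a significance index $J$ with $\pi^*(s)=\one\{J(s)>\lambda\}$ for all $s$ and $\lambda$.
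\end{itemize}
\end{theorem}
\begin{IEEEproof}
(Sketch) By Lemma~\ref{lem:Gamma} and~\eqref{eq:level}, the maps $\Gamma_0$ and $\Gamma_1$ turn the two tests of Proposition~\ref{prop:reduction} into comparisons with the same number $\Lc^*$. Inverting these maps in~\eqref{eq:balance} gives~\eqref{eq:W}. The full proof is in Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Since $\sigma_i(0)-\kappa\lambda\le\sigma_i(1)\le\sigma_i(2)\le\cdots$, the policy~\eqref{eq:policy} has the two-threshold form of~\cite[Theorem~1]{LP}. A threshold may be infinite if its penalty is bounded. Theorem~\ref{thm:main} adds that both thresholds are determined by one level, and that the sensor gives up error states in increasing order of significance as the price rises. If $p=q$ and $g_0=g_1$, then $\sigma_0=\sigma_1$, which gives the identical thresholds of~\cite[Theorem~3]{LP}.
\end{remark}

By (ii), $L>\Lc^*$ if and only if $W_\lambda(L)>0$. The policy can therefore be written without $\Lc^*$:
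\begin{align}
\pi^*(i,i',\delta)=\one\{W_\lambda(\sigma_i(\delta))>0\},\qquad \pi^*(i',i',0)=\one\{W_\lambda(\sigma_i(0)-\kappa\lambda)>0\}.\label{eq:test}
\end{align}

\subsection{Analysis of Linear Penalties}
For linear penalties, let $P_i=\nu_i\beta_i/\bar r_i$, the average cost of holding the estimate $i'$ forever. Summing geometric series gives
\begin{align}
\gamma_i(\delta)=\beta_i\Big(\delta+\frac1{\eta_i}\Big),\qquad \sigma_i(\delta)=P_i\Big(1-\frac{p_sr_i^{\delta+1}}{\eta_i}\Big).\label{eq:linear}
\end{align}
For $L<P_i$, the least $\delta\ge1$ with $\sigma_i(\delta)>L$ is therefore
\begin{align*}
\tau_i(L)=\max\Big\{1,\Big\lfloor\log_{r_i}\frac{\eta_i(1-L/P_i)}{p_s}\Big\rfloor\Big\}.
\end{align*}

\begin{corollary}\label{cor:linear}
Let $p+q\le1$ and let the penalties be linear. Then $\pi^*$ transmits in $(i,i',\delta)$ if and only if $\delta\ge\delta_i^*:=\tau_i(\Lc^*)$. If $P_j>P_{j'}$, then $\delta_j^*\le\tau_j(P_{j'})$ at every price, whereas
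\begin{align*}
\delta_{j'}^*=\frac{\bar r_{j'}}{p_s\beta_{j'}}\Big(\frac1{r_0}+\frac1{r_1}\Big)\lambda+\mathcal O(1)\qquad\text{as }\lambda\to\infty.
\end{align*}
\end{corollary}
\begin{IEEEproof}
Lemma~\ref{lem:Gamma} and~\eqref{eq:level} give $0\le\Lc^*\le\Gamma_i(\theta_i)<P_i$ for both $i$. The first two claims follow from~\eqref{eq:policy} and the monotonicity of $\tau_j$. Since $\Gamma_j(\theta_j)\ge0$ and $\theta_j<\gamma_j(\delta_j^*)$, the number $\theta_j$ is bounded in $\lambda$. By~\eqref{eq:balance} and~\eqref{eq:identities}, $\theta_{j'}=\lambda\bar r_{j'}(1/r_0+1/r_1)/p_s+\mathcal O(1)$. The last claim follows from Proposition~\ref{prop:reduction} and~\eqref{eq:linear}.
\end{IEEEproof}

In particular, the AoMA threshold stays bounded at all prices if $p^2\beta>q^2(1-\beta)$.

No truncation is needed to compute the thresholds. For $L\ge\min_iP_i$ we have $W_\lambda(L)=\infty$. For smaller $L$, put $n_i=\tau_i(L)-1$. The terms of~\eqref{eq:W} with a given $i$ and $k\ge1$ then sum to
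\begin{align*}
n_ip_s\nu_i\beta_i-\eta_i(P_i-L)(r_i^{-n_i}-1)/r_i.
\end{align*}
Each test in~\eqref{eq:test} thus takes a constant number of arithmetic operations, logarithms, powers and roundings. Doubling and bisection find $\delta_i^*$ with $\mathcal O(1+\log\delta_i^*)$ tests.

\subsection{Negatively Correlated Sources}
If $p+q>1$, a transmission ordered in a synced state is more likely to change the estimate than one ordered during the error that follows. We ask:
\begin{quote}\itshape
Which parts of Theorem~\ref{thm:main} survive?
\end{quote}
One number still determines the policy, and the age thresholds are still monotone.

\begin{proposition}\label{prop:negative}
Let $p+q>1$. It is optimal to transmit in $(i,i',\delta)$ if and only if
\begin{align}
\min\big\{\sigma_i(\delta),\ p_f\sigma_i(\delta)+p_s\nu_i\gamma_i(\delta)+\kappa\lambda\bar r_i/r_i\big\}>\Lc^*,\label{eq:negative}
\end{align}
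and in $(i',i',0)$ if and only if $\Gamma_i(\theta_i^\sharp)>\Lc^*$, where $\nu_i\theta_i^\sharp=\Lc^*-\kappa\lambda\bar r_i/(p_sr_i)$. Both age thresholds are nondecreasing in $\lambda$.
\end{proposition}
\begin{IEEEproof}
Omit $i$. By~\eqref{eq:b}, the function $\Gamma-b^+$ equals $\min\{\Gamma,\ p_f\Gamma+p_s\nu\theta+\kappa\lambda\bar r/r\}$. It is nondecreasing, and strictly increasing up to $\gamma(\infty)$. At the $\theta$ of Proposition~\ref{prop:reduction} it equals $\Lc^*$, and at $\gamma(\delta)$ it equals the left side of~\eqref{eq:negative}. Hence~\eqref{eq:negative} is equivalent to $\gamma(\delta)>\theta$. Its left side is nondecreasing in $\delta$ and nonincreasing in $\lambda$, while $\Lc^*$ is nondecreasing in $\lambda$. This proves the claims on error states.

For the synced state, use $\Gamma(\theta)-b(\theta)-\Lc^*=p_f(\Gamma(\theta)-\Lc^*)+p_s\nu(\theta-\theta^\sharp)$. If $b(\theta)>0$, the left side is zero and $\Gamma(\theta)>\Lc^*$, so $\theta^\sharp\ge\theta$ and $\Gamma(\theta^\sharp)>\Lc^*$. If $b(\theta)\le0$, then $\Gamma(\theta)=\Lc^*$, so $\theta^\sharp\le\theta$ and $\Gamma(\theta^\sharp)\le\Lc^*$.
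\end{IEEEproof}

The index does not survive, because a higher price can make it optimal to \emph{start} transmitting in a synced state.

\begin{theorem}\label{thm:negative}
For every source with $p+q>1$ and every $p_s\in(0,1]$, there is a nonempty open interval of weights $\beta$ for which the problem with linear penalties has a priority reversal. Hence a significance index exists for all $\beta\in(0,1)$ if and only if $p+q\le1$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:negative}.
\end{IEEEproof}

\section{Extension to General Sources}\label{sec:general}
We now remove the action delay and adopt the timing of~\cite{LP2}. If $A_t=1$ and the transmission succeeds, then $\hat X_{t+1}=X_t$. Otherwise $\hat X_{t+1}=\hat X_t$. The channel and the objective~\eqref{eq:problem} are unchanged.

\subsection{Arbitrary Sources With Two Classes}
The sensor observes a time-homogeneous Markov chain $\{Z_t\}$ on a countable set, in which each state has finitely many successors and the initial law has finite support. No recurrence is assumed. Each state $z$ has a class $x(z)\in\{0,1\}$ and a penalty $g(z)\ge0$. We put $X_t=x(Z_t)$, $\hat X_1=X_1$, $S_t=(Z_t,\hat X_t)$ and $c(S_t)=g(Z_t)\one\{X_t\ne\hat X_t\}$.

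This covers every process $\{Y_t\}$ on a finite alphabet that is split into normal and alarm letters, since we may take $Z_t=(Y_1,\dots,Y_t)$. It also covers age penalties. Indeed, an error can begin only when the class changes. During an error, the AoMA or AoFA therefore equals the time $d_t$ spent in the current class, which is a function of the source history.

Define
\begin{align*}
(Uf)(z)&=\E\big[f(Z_{t+1})\one\{X_{t+1}=X_t\}\mid Z_t=z\big],\\
(Vf)(z)&=\E\big[f(Z_{t+1})\one\{X_{t+1}\ne X_t\}\mid Z_t=z\big].
\end{align*}
Then $R=\sum_{k\ge0}(p_fU)^kg$ is the expected remaining penalty of an error during which the sensor always transmits.

\begin{assumption}\label{ass:growth}
There is a constant $C$ such that $R\le C(1+g)$ everywhere, and $R(z)\le C$ for every $z$ that can be entered at a change of class.
\end{assumption}

This holds for every source if $g$ is bounded. It also holds for every source if $g(Z_t)=g_{X_t}(d_t)$ for polynomials $g_0,g_1$ with nonnegative coefficients, since $g_i(d+k)\le(1+k)^mg_i(d)$ for degree $m$.

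\begin{theorem}\label{thm:general}
Consider a two-class source without action delay, and let Assumption~\ref{ass:growth} hold. There is a function $J(z)\in[0,\infty]$, independent of $\lambda$, such that
\begin{align*}
A_t=\one\{X_t\ne\hat X_t\text{ and }J(Z_t)>\lambda\}
\end{align*}
is optimal for every $\lambda\ge0$. Suppose in addition that $Z_t=(Y_t,d_t)$, where $\{Y_t\}$ is a finite Markov chain that determines the class, and that $g(y,d)$ is nondecreasing in $d$. Then $J(y,d)$ is nondecreasing in $d$. The policy then has one age threshold for each $y$, and every threshold is nondecreasing in $\lambda$.
\end{theorem}
\begin{IEEEproof}
(Sketch) The extra cost of holding the wrong estimate solves a fixed-point equation that involves only the source. We construct a solution that is $(1/p_s)$-Lipschitz in $\lambda$, so the benefit of a transmission never rises faster than its price. The full proof is in Appendix~\ref{app:general}.
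\end{IEEEproof}

\subsection{Three Classes}
In~\cite{LP2}, source and estimate may take more than two values. The state is $(i,j,\delta)$, where $i$ is the source state and $j$ the estimate. The AoCE $\delta$ is the number of consecutive slots spent in the pair $(i,j)$ if $i\ne j$, and is zero otherwise. An error costs $g_{ij}(\delta)$. The switching structure persists in this model~\cite[Theorem~2]{LP2}, but an index need not exist.

\begin{proposition}\label{prop:three}
There is an i.i.d.\ source on three states, with $p_s=1$ and bounded nondecreasing penalties $g_{ij}\ge0$, for which the problem without action delay has a priority reversal.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:three}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:numerical}
We evaluate the formulas for two settings from~\cite{LP}, both with $p=q=0.25$ and $p_s=0.9$.

For $\beta=0.5$, \eqref{eq:linear} gives $\sigma_i(\delta)=1-\frac{36}{37}(0.75)^{\delta+1}$. At $\lambda=8$, the root of $W_\lambda$ is $\Lc^*\approx0.8904$. It lies between $\sigma_i(6)\approx0.8701$ and $\sigma_i(7)\approx0.9026$, so both thresholds equal $7$. The cost formula of~\cite[Theorem~2]{LP} also gives $0.8904$ at $(7,7)$. The caption of~\cite[Fig.~6]{LP} lists $(5,5)$ for this setting, where the same formula gives $0.9246$.

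For $\beta=0.8$, we have $P_1=1.6$, $P_0=0.4$ and $\tau_1(P_0)=1$. By Corollary~\ref{cor:linear}, it is optimal to transmit in every missed alarm, however large the price. The AoFA threshold is $\frac{100}{27}\lambda+\mathcal O(1)$.

\section{Conclusion}\label{sec:conclusion}
We asked when missed and false alarms can be ranked on one scale. Theorem~\ref{thm:main} gave the scale, the optimal policy and the optimal cost for two-state sources with action delay and $p+q\le1$. Theorem~\ref{thm:negative} showed that this range of sources cannot be enlarged. Without action delay, Theorem~\ref{thm:general} gave an index for arbitrary two-class sources under a growth condition, although not in closed form. Proposition~\ref{prop:three} showed that this does not extend to three classes. All the results assume i.i.d.\ erasures, reliable feedback, and a receiver that holds its last update.

\appendices
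\section{Proof of Lemma~\ref{lem:Gamma}}\label{app:Gamma}
Given $N>\delta$, the variable $\min\{N,\delta+G\}-\delta$ is geometric with parameter $\eta$. Hence
\begin{align*}
\sigma(\delta)=\nu\Big[\sum_{k=1}^\delta\bar rr^{k-1}g(k)+r^\delta\gamma(\delta)\Big],
\end{align*}
and in particular $\sigma(0)=\nu\gamma(0)$. From~\eqref{eq:gamma},
\begin{align}
\gamma(\delta-1)=\eta g(\delta)+rp_f\gamma(\delta),\qquad\delta\ge1.\label{eq:gamma-rec}
\end{align}
Using this to eliminate $g(\delta)$, and then~\eqref{eq:identities}, we obtain
\begin{align}
\sigma(\delta)-\sigma(\delta-1)=\nu r^{\delta-1}\big[\bar rg(\delta)+r\gamma(\delta)-\gamma(\delta-1)\big]=\frac{\nu p_sr^\delta}{\eta}\big(\gamma(\delta)-\gamma(\delta-1)\big).\label{eq:sigma-inc}
\end{align}

\textit{Part (i):} The series in~\eqref{eq:v} converges locally uniformly, so $\Gamma$ is continuous. For $\theta\le\gamma(0)$ the series vanishes, which gives the stated formula. For $\theta<\gamma(\infty)$, let $n\ge1$ be the least integer with $\gamma(n)>\theta$. In this range $\Gamma$ is piecewise linear, with right derivative
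\begin{align}
\nu\Big[1-\frac{\bar r}{\eta}-\frac{\bar rp_s}{\eta}\sum_{k=1}^{n-1}r^k\Big]=\frac{\nu p_sr^n}{\eta}>0.\label{eq:slope}
\end{align}
For $\theta\ge\gamma(\infty)$ the sum runs over all $k\ge1$, and the slope is zero.

\textit{Part (ii):} The case $\delta=0$ follows from (i). On $[\gamma(\delta-1),\gamma(\delta))$ we have $n=\delta$, so~\eqref{eq:sigma-inc} and~\eqref{eq:slope} give the induction step.

\textit{Part (iii):} By (i), equality holds for $\theta\le\gamma(0)$. For $\theta<\gamma(\infty)$ and $k\ge1$, parts (i) and (ii) show that $\Gamma(\theta)\ge\sigma(k)$ exactly when $k<n$. The right side of~\eqref{eq:inverse} is thus continuous and piecewise linear there, with right derivative
\begin{align*}
\nu r^{n-1}\Big(1+\bar r\sum_{k=1}^{n-1}r^{-k}\Big)=\nu.
\end{align*}
Equality follows for $\theta<\gamma(\infty)$, and at a finite $\gamma(\infty)$ by monotone convergence. Beyond that point the right side is constant and the left side increases.

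\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
Define
\begin{align}
\Phi_\lambda(u)=\min\{u,\ p_fu+\lambda\}=u-(p_su-\lambda)^+.\label{eq:Phi}
\end{align}
For real $\theta_0,\theta_1$, to be chosen below, put
\begin{align*}
e_i=\theta_i-\frac{\lambda\bar r_i}{p_sr_i},\qquad w_i(\delta)=\frac{\lambda}{p_sr_i}+v_i(\delta-1,\theta_i),\qquad H(i,i',\delta)=w_i(\delta),\qquad H(i,i,0)=0.
\end{align*}
Since $\gamma_i\ge0$, the function $H$ is bounded below. It is bounded if the penalties are.

\textit{Step 1: Error states.} Omit $i$ and the argument $\theta$. Let $\delta\ge1$ and $y=\gamma(\delta)-\theta$. If $y\ge0$, the series in~\eqref{eq:v} vanishes, and if $y<0$, then $v(\delta)<0$. Thus $v(\delta)$ has the sign of $y$, and $\eta v(\delta)^+=y^+$. Since $y^+=y+(-y)^+$,
\begin{align*}
\eta\big[rv(\delta)-p_srv(\delta)^+\big]=rp_fy-p_s\sum_{k\ge\delta}r^{k-\delta+1}(\theta-\gamma(k))^+.
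\end{align*}
Adding $\eta(g(\delta)-\theta)$ and using~\eqref{eq:gamma-rec} gives
\begin{align*}
v(\delta-1)=g(\delta)-\theta+rv(\delta)-p_srv(\delta)^+.
\end{align*}
Therefore
\begin{align}
D\big((i,i',\delta),a\big)=g(\delta)+\lambda a+r(1-ap_s)w(\delta+1)-w(\delta)=e_i+p_sr\big(v(\delta)^+-av(\delta)\big).\label{eq:D-error}
\end{align}
The minimum over $a$ is $e_i$. The unique minimizer is $a=1$ if $\gamma_i(\delta)>\theta_i$, and $a=0$ if $\gamma_i(\delta)<\theta_i$. In case of equality, both actions are minimizers.

\textit{Step 2: Synced states.} Here
\begin{align}
D\big((i',i',0),a\big)=\lambda a+\bar r_{i'}(1-ap_s)w_i(1)=\bar r_{i'}w_i(1)-a\,b_i(\theta_i)/\nu_{i'},\label{eq:D-sync}
\end{align}
where the second equality uses~\eqref{eq:identities}, \eqref{eq:b} and $\nu_{i'}\rho=\kappa\bar r_i$. The minimum is $\Phi_\lambda(\bar r_{i'}w_i(1))$, and the sign of $b_i(\theta_i)$ determines the minimizer. Let $\Lambda_i=\Gamma_i-b_i^+$. Since $\nu_ie_i+\nu_i\bar r_iw_i(1)=\Gamma_i(\theta_i)$,
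\begin{align}
\Lambda_i(\theta_i)=\nu_ie_i+\nu_{i'}\Phi_\lambda(\bar r_{i'}w_i(1)).\label{eq:Lambda}
\end{align}

\textit{Step 3: Choice of $\theta_0,\theta_1$.} Each $\Lambda_i$ is continuous and nondecreasing, and tends to $-\infty$ at $-\infty$. Given $\theta_0$, define $\theta_1$ by $e_1=\Phi_\lambda(\bar r_1w_0(1))$. Then $\theta_1$ is continuous and nonincreasing in $\theta_0$, and $\theta_1\to-\infty$ as $\theta_0\to\infty$. Hence $\Lambda_0(\theta_0)-\Lambda_1(\theta_1)\to\pm\infty$ as $\theta_0\to\pm\infty$, and we fix $\theta_0$ at a zero of this difference. By~\eqref{eq:Lambda} with $i=0$,
\begin{align*}
\Lambda_0(\theta_0)=\Lambda_1(\theta_1)=\nu_0e_0+\nu_1e_1=:L.
\end{align*}
Now~\eqref{eq:Lambda} with $i=1$ gives $e_0=\Phi_\lambda(\bar r_0w_1(1))$. Thus $\min_aD(s,a)=e_x$ in every state $s$ with source component $x$. The policy $\pi^*$ of the proposition attains this minimum.

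\textit{Step 4: Optimality.} The time average of $\E[e_{X_t}]$ tends to $L$. Since $H$ is bounded below, \eqref{eq:telescope} gives $\Lc(\pi^*)\le L$.

For the converse, keep $\theta_0,\theta_1$ and replace $g_i$ by $\min\{g_i,n\}$, which can only lower the cost of a policy. Mark the resulting functions with a superscript $n$. Steps 1 and 2 hold for any $\theta_0,\theta_1$, so $D^n\ge e_i$ in $(i,i',\delta)$ and $D^n\ge\Phi_\lambda(\bar r_{i'}w_i^n(1))$ in $(i',i',0)$. As $n\to\infty$, we have $\gamma_i^n\uparrow\gamma_i$, and dominated convergence in~\eqref{eq:v} gives $w_i^n(1)\to w_i(1)$. Hence $D^n(s,a)\ge e_x-\varepsilon_n$ for all $(s,a)$, with $\varepsilon_n\to0$. Since $H^n$ is bounded, \eqref{eq:telescope} gives $\Lc(\pi)\ge L-\varepsilon_n$ for every $\pi$. Thus $\Lc^*=\Lc(\pi^*)=L$, which yields~\eqref{eq:level} and~\eqref{eq:balance}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
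Here $\kappa\ge0$. Take $\theta_0,\theta_1$ from Proposition~\ref{prop:reduction}, and write $\Gamma_i$ and $b_i$ for the values at $\theta_i$.

\textit{Part (i):} By Lemma~\ref{lem:Gamma}, $\gamma_i(\delta)>\theta_i$ if and only if $\sigma_i(\delta)>\Gamma_i$. If $b_i\le0$, then $\Gamma_i=\Lc^*$. If $b_i>0$, then $v_i(0,\theta_i)>0$ by~\eqref{eq:b}, so $\theta_i<\gamma_i(0)$ and $\Lc^*\le\Gamma_i<\sigma_i(0)$. In either case, for all $\delta\ge1$,
\begin{align}
\gamma_i(\delta)>\theta_i\iff\sigma_i(\delta)>\Lc^*,\qquad(\Gamma_i-\sigma_i(\delta))^+=(\Lc^*-\sigma_i(\delta))^+.\label{eq:same}
\end{align}
This proves~\eqref{eq:policy} in the error states.

Let $m_i=\sigma_i(0)-\kappa\lambda-\Gamma_i$. If $\theta_i\le\gamma_i(0)$, then $\sigma_i(0)-\Gamma_i=\nu_ip_sr_iv_i(0,\theta_i)$ by Lemma~\ref{lem:Gamma}(i), so $b_i=\bar r_im_i/r_i$. If $\theta_i>\gamma_i(0)$, both $b_i$ and $m_i$ are nonpositive. Thus $b_i^+=\bar r_im_i^+/r_i$ in all cases. By~\eqref{eq:level}, $\sigma_i(0)-\kappa\lambda-\Lc^*=m_i+b_i^+$, whose positive part is $m_i^+/r_i$. Hence
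\begin{align}
\Gamma_i-\Lc^*=b_i^+=\bar r_i\big(\sigma_i(0)-\kappa\lambda-\Lc^*\big)^+,\label{eq:bplus}
\end{align}
which proves~\eqref{eq:policy} in the synced states.

\textit{Part (ii):} Substitute~\eqref{eq:same} and~\eqref{eq:bplus} into~\eqref{eq:inverse}, apply $y^+=y+(-y)^+$ to the term from~\eqref{eq:bplus}, and multiply by $p_s$. This gives
\begin{align}
p_s\nu_i\theta_i\ge\eta_i\Lc^*-p_f\bar r_i\sigma_i(0)-\frac{\eta_i\bar r_i\kappa\lambda}{r_i}+\sum_{k\ge0}\frac{\eta_i\bar r_i}{r_i^{k+1}}\big(\Lc^*+\kappa\lambda\one\{k=0\}-\sigma_i(k)\big)^+,\label{eq:one-side}
\end{align}
with equality if $\theta_i\le\gamma_i(\infty)$. From~\eqref{eq:identities} we have $\nu_i+\eta_i\kappa=r_i(1-p_f\rho)/(p+q)$. Therefore
\begin{align*}
\sum_i\frac{\bar r_i(\nu_i+\eta_i\kappa)}{r_i}=1-p_f\rho=\eta_0+\eta_1-p_s.
\end{align*}
Summing~\eqref{eq:one-side} over $i$ and using~\eqref{eq:balance} now gives $W_\lambda(\Lc^*)\le0$.

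If $\theta_i\le\gamma_i(\infty)$ for both $i$, as is always the case for unbounded penalties, then $W_\lambda(\Lc^*)=0$. The claim follows by strict monotonicity. Otherwise $\theta_i>\gamma_i(\infty)$ for some $i$. Then $b_i\le0$, so $\Lc^*=\Gamma_i\ge\sigma_i(k)$ for all $k$. The series in~\eqref{eq:W} diverges for every $L>\Lc^*$, and the claim follows again.

\textit{Part (iii):} The optimal cost is nondecreasing and $1$-Lipschitz in $\lambda$. As $\kappa\ge0$, the set of prices at which~\eqref{eq:policy} transmits in a given state $s$ is an interval $[0,J(s))$, with $J(s)\in[0,\infty]$. This defines the index.

\section{Proof of Theorem~\ref{thm:negative}}\label{app:negative}
We first record a necessary condition for optimality, which is also used in Appendix~\ref{app:three}.

\begin{lemma}\label{lem:greedy}
Let the source be a finite chain with no absorbing state. Suppose that $|H(s)|$ grows at most linearly in the age, that $D(s,a)\ge e_x$ for all $a$ and all $s$ with source component $x$, and that the time average of $\E[e_{X_t}]$ tends to $\Lc^*$. Then every optimal deterministic stationary policy $\pi$ has a nonempty closed set of states on which $D(s,\pi(s))=e_x$.
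\end{lemma}
\begin{IEEEproof}
The age is at most the time spent in the current source state, so its tails are geometric, uniformly in $t$. Hence $\E^\pi|H(S_t)|$ is bounded, and the time averages of the laws of the Markov chain $\{S_t\}$ converge to an invariant probability $\xi$. By~\eqref{eq:telescope}, $\Lc(\pi)\ge\Lc^*+\xi(s)(D(s,\pi(s))-e_x)$ for each $s$. The support of $\xi$ is the required set.
\end{IEEEproof}

Now let $\kappa<0$ and let the penalties be linear. Write $\Gamma_i$ and $b_i$ for the values at $\theta_i$, and recall that $0\le\Lc^*\le\Gamma_i<P_i$. By~\eqref{eq:b}, \eqref{eq:balance} and $\nu_i+\kappa=r_i/(p+q)$,
\begin{align}
b_0+b_1=p_s(\Gamma_0+\Gamma_1-\Lc^*)-\lambda\le P_0+P_1-\lambda.\label{eq:bsum}
\end{align}

\textit{Step 1: The lower price.} At $\beta^\circ=q^2/(p^2+q^2)$ we have $P_0=P_1$. Fix $\lambda_1>P_0+P_1$. By~\eqref{eq:bsum}, there is a $j$ with $b_j<0$ at $(\beta^\circ,\lambda_1)$.

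The optimal cost is continuous in $\beta\in(0,1)$, because changing $\beta$ to $\tilde\beta$ multiplies each stage cost by at most $\max\{\tilde\beta/\beta,(1-\tilde\beta)/(1-\beta)\}$. The function $\Gamma_j(\theta)-b_j(\theta)^+$ is jointly continuous in $(\theta,\beta)$ and strictly increasing in $\theta$. By~\eqref{eq:level}, $\theta_j$ and hence $b_j$ are continuous in $\beta$. As $P_1-P_0$ is strictly increasing in $\beta$, there is an open interval with endpoint $\beta^\circ$ on which $P_j>P_{j'}$, and $b_j<0$ at price $\lambda_1$. Fix $\beta$ in this interval, and choose $n\ge1$ with $\gamma_{j'}(n)>\theta_{j'}$ at price $\lambda_1$.

\textit{Step 2: The higher price.} Let $\lambda\to\infty$. Since $b_i\le\Gamma_i-\Lc^*\le P_i$ and $\Gamma_i\ge0$, \eqref{eq:b} gives
\begin{align*}
p_s\nu_i\theta_i\ge|\kappa|\lambda\bar r_i/r_i-P_i\to\infty,\qquad i=0,1.
\end{align*}
Thus $\Gamma_j\to P_j$, and $b_j^+=\Gamma_j-\Lc^*\ge\Gamma_j-P_{j'}$ is eventually positive. By~\eqref{eq:bsum}, $b_{j'}$ is eventually negative. Choose $\lambda_2>\lambda_1$ at which $b_j>0>b_{j'}$ and $\theta_{j'}>\gamma_{j'}(n)$.

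\textit{Step 3: The reversal.} Let $\pi_1$ and $\pi_2$ be optimal deterministic stationary policies at these prices. Apply Lemma~\ref{lem:greedy} to each, with $H$ from Appendix~\ref{app:reduction}. Each closed set contains a synced state, since a source transition ends any error. By~\eqref{eq:D-error}, the policy transmits at all sufficiently large ages within that set. If the source changes and then stays unchanged, the sensor therefore eventually transmits, and the other synced state is reached with positive probability. So each closed set contains both synced states.

By~\eqref{eq:D-sync}, $\pi_1$ is silent in $(j',j',0)$ and $\pi_2$ transmits there. Now consider the states
\begin{align*}
(j,j,0),\ (j',j,1),\ \dots,\ (j',j,n).
\end{align*}
Silence in any of them leads to the next with positive probability. By~\eqref{eq:D-error}, \eqref{eq:D-sync} and induction along this list, $\pi_2$ is silent in all of them. If $\pi_1$ were too, then $(j',j,n)$ would lie in its closed set, where~\eqref{eq:D-error} requires a transmission. Hence $\pi_1$ transmits in one of these states, and we have a priority reversal. The last assertion of the theorem follows from this and Theorem~\ref{thm:main}(iii).

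\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Let $M=U-V$. With $\Phi_\lambda$ from~\eqref{eq:Phi}, define $\mathcal T_\lambda w=g+\Phi_\lambda(Mw)$.

\textit{Step 1: A fixed point.} Write $w\preceq\tilde w$ if $w\le\tilde w$ on class $1$ and $w\ge\tilde w$ on class $0$. The operator $M$ preserves this order, and so does $\mathcal T_\lambda$. Put $\alpha=(\lambda+p_fC)/p_s$ and $K=\alpha+C$. Let $\overline w_\lambda=\alpha+R$ on class $1$ and $\overline w_\lambda=-K$ on class $0$.

On class $1$ we have $M\overline w_\lambda\le K+UR$. Since $R=g+p_fUR$,
\begin{align*}
\mathcal T_\lambda\overline w_\lambda\le g+\lambda+p_f(K+UR)=\alpha+R.
\end{align*}
On class $0$, Assumption~\ref{ass:growth} gives $M\overline w_\lambda\ge-K$, so $\mathcal T_\lambda\overline w_\lambda\ge\Phi_\lambda(-K)=-K$. Thus $\mathcal T_\lambda\overline w_\lambda\preceq\overline w_\lambda$.

Exchanging the two classes in the definition of $\overline w_\lambda$ gives a function $\underline w_\lambda\preceq\overline w_\lambda$ with $\underline w_\lambda\preceq\mathcal T_\lambda\underline w_\lambda$. The iterates $\mathcal T_\lambda^n\overline w_\lambda$ therefore decrease in the order $\preceq$ and stay above $\underline w_\lambda$. Let $w_\lambda$ be their pointwise limit. Since each state has finitely many successors,
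\begin{align}
w_\lambda=g+\Phi_\lambda(Mw_\lambda),\qquad -K\le w_\lambda\le\alpha+R\le K(1+g).\label{eq:fixed}
\end{align}

\textit{Step 2: Dependence on the price.} Take two prices $\lambda,\tilde\lambda$ and let $\varepsilon=|\lambda-\tilde\lambda|/p_s$. If $\sup|w-\tilde w|\le\varepsilon$, then $\sup|Mw-M\tilde w|\le\varepsilon$. Comparing the two branches of the minimum in~\eqref{eq:Phi} gives
\begin{align*}
\sup|\mathcal T_\lambda w-\mathcal T_{\tilde\lambda}\tilde w|\le\max\{\varepsilon,\ p_f\varepsilon+p_s\varepsilon\}=\varepsilon.
\end{align*}
As $\sup|\overline w_\lambda-\overline w_{\tilde\lambda}|=\varepsilon$, it follows that $\sup|w_\lambda-w_{\tilde\lambda}|\le\varepsilon$. Hence $p_s(Mw_\lambda)(z)-\lambda$ is continuous and nonincreasing in $\lambda$. The set of prices at which it is positive is an interval $[0,J(z))$, which defines $J$.

\textit{Step 3: Optimality.} Fix $\lambda$, write $w=w_\lambda$, and let $H(z,\hat x)=w(z)\one\{x(z)\ne\hat x\}$. In a synced state, $D=\lambda a+Vw$. In an error state,
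\begin{align*}
D=g+\lambda a+(1-ap_s)Uw+ap_sVw-w=Vw+\big[\lambda a+(1-ap_s)Mw\big]-\Phi_\lambda(Mw).
\end{align*}
In both cases $\min_aD=(Vw)(z)$, and the policy $\pi^*$ of the theorem attains the minimum. The law of $\{Z_t\}$ does not depend on the policy, and $-K\le H\le K(1+c)$ by~\eqref{eq:fixed}. For any policy $\pi$ and any $n$, \eqref{eq:telescope} therefore gives
\begin{align*}
\Lc_n(\pi^*)\le\Lc_n(\pi)+2K+K\big(\Lc_{n+1}(\pi)-\Lc_n(\pi)\big).
\end{align*}
Total costs are nondecreasing in $n$. Averaging over $n=T,\dots,T+m-1$ yields
\begin{align*}
\Lc_T(\pi^*)\le(1+K/m)\Lc_{T+m}(\pi)+2K.
\end{align*}
Divide by $T$, let $T\to\infty$, and then let $m\to\infty$. We obtain $\Lc(\pi^*)\le\Lc(\pi)$.

\textit{Step 4: Monotonicity in the age.} Let $z=(y,d)$ as in the theorem. The operator $U$ preserves monotonicity in $d$, and $Vw$ does not depend on $d$. Hence $R$, $\overline w_\lambda$, all the iterates, and $Mw_\lambda$ are nondecreasing in $d$. So is $J$.

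\section{Proof of Proposition~\ref{prop:three}}\label{app:three}
Let the source have law $(\mu_0,\mu_1,\mu_2)=(1,5,5)/11$. Put $g_{ij}(\delta)=h_{ij}+(k_{ij}/\mu_i)\one\{\delta\ge2\}$, where $h_{02}=68$, all other $h_{ij}$ are zero, and $k_{ij}$ is given below. The table also lists $\lambda+u_i-u_j$ for two choices of $\lambda$ and $u=(u_0,u_1,u_2)$.
\begin{center}
\begin{tabular}{l|cccccc}
(source $i$, estimate $j$)&$(1,0)$&$(2,0)$&$(0,1)$&$(2,1)$&$(0,2)$&$(1,2)$\\\hline
$k_{ij}$&16&10&0&60&60&0\\
$\lambda=9$, $u=(0,-4,2)$&5&11&13&15&7&3\\
$\lambda=33$, $u=(0,-16,-24)$&17&9&49&25&57&41
\end{tabular}
\end{center}
For each estimate $j$, the table gives
\begin{align}
\sum_{i\ne j}\mu_i\big(h_{ij}+\min\{k_{ij},\ \lambda+u_i-u_j\}\big)=L,\label{eq:three}
\end{align}
with $L=75/11$ at $\lambda=9$ and $L=125/11$ at $\lambda=33$.

Define the bounded function $H(j,j,0)=u_j$ and $H(i,j,\delta)=g_{ij}(\delta)+\min\{u_j+k_{ij},\lambda+u_i\}$. By~\eqref{eq:three}, the expected next value of $H$ from $(j,j,0)$ is $u_j+L$. From $(i,j,\delta)$ it is $u_j+k_{ij}+L$ under silence and $u_i+L$ under transmission. Thus $\min_aD(s,a)=L$ everywhere, and $\Lc^*=L$ by~\eqref{eq:telescope}. The minimizer is unique in every state: it transmits exactly in the errors with $\lambda+u_i-u_j<k_{ij}$.

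Under the minimizing actions, the estimate moves along $0\to1\to2\to0$ at $\lambda=9$, and along $1\to2\to0\to2$ at $\lambda=33$. At both prices, $(1,0,1)$ and $(2,0,1)$ can be reached from every state, so they belong to the closed set of Lemma~\ref{lem:greedy}. Every optimal deterministic stationary policy therefore transmits in $(1,0,1)$ and is silent in $(2,0,1)$ at $\lambda=9$, and does the opposite at $\lambda=33$.

\end{document}
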